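\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lR}{\lambda_{\mathrm R}}
\newcommand{\tL}{\tau_{\mathrm L}}
\newcommand{\dl}{\hat\delta}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Err}{\widehat{\mathrm{Err}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
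\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dv}{div}

\title{The Exact Gain of Lasso--Ridge Refitting:\\ Risk, Tuning and Noise Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The variables selected by the Lasso are routinely refitted, by least squares or by a ridge correction. Existing theory bounds the error of the refit, but does not say whether it beats a well-tuned Lasso. This work determines the gain exactly. For Gaussian designs with unknown covariance, we give a closed-form statistic of a single fit that consistently estimates the out-of-sample gain of Lasso--Ridge refitting, least squares included. It needs neither sparsity nor the noise level, and minimizing it over a grid tunes both penalties optimally. For isotropic designs with $p$ proportional to $n$, we derive the limiting risk of every refit. Some refit improves on the Lasso if and only if the Lasso risk is increasing in its penalty, so refitting at the best Lasso penalty always hurts. Nevertheless, at low noise the jointly tuned refit strictly beats the best Lasso everywhere below the Donoho--Tanner phase transition. At distance $\Delta$ from the transition, it lowers the noise sensitivity from order $1/\Delta$ to exact order $1/\sqrt\Delta$.

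\section{Introduction}
In high-dimensional linear regression, the Lasso \citep{tib96} uses one penalty both to select variables and to shrink their coefficients. A second stage is often added to undo the shrinkage. Examples are least squares on the selected support \citep{bc13}, the relaxed Lasso \citep{mein07}, and the strategies of \citet{chs19}. Such a step helps in some settings and hurts in others \citep{led13}.

\citet{liu25} introduced the Lasso--Ridge estimator, which connects the Lasso to its least squares refit, and compared it directly with the Lasso. With a large enough ridge penalty, it reduces the in-sample error whenever the Lasso penalty exceeds $3\|X^\top\varepsilon/n\|_\infty$. Further lower bounds on the gain appear in \citet{liu26a,liu26b}. The simulations in \citet{liu25} address a harder question. They use Gaussian designs with $p$ comparable to $n$, tune both methods by cross-validation, and show large gains in most settings and losses in a few. To compare two tuned methods, one needs their risks exactly and at every penalty.

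For the Lasso this is available. Its limiting risk is known \citep{bm12,mm21,cmw23}, and generalized cross-validation (GCV) estimates it consistently \citep{mm21,bel23}. These results do not extend directly to the refit, which is discontinuous in the data and does not solve a single convex program. The closest work is that of \citet{ok16}. They computed the error of the least squares refit for isotropic designs and Bernoulli--Gaussian signals by the non-rigorous replica method, and found that the GCV shortcut fails for it. For fixed designs, the extra optimism caused by selection is the \emph{search degrees of freedom} of \citet{tib15}. For the least squares refit, \citet{mh18} expressed it through the derivative of the expected support size in the penalty, and \citet{tian20} estimated it by randomization.

In this paper, we compute the risk of the whole Lasso--Ridge family. The contributions are the following.
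\begin{enumerate}
\item We show that the effect of selection on the refit can be read from the Lasso coefficients that are barely nonzero, for any fixed design (Theorem~\ref{thm:fixed}).
\item For Gaussian designs with unknown covariance, we obtain a corrected GCV formula for the refit, and show that it tunes both penalties (Theorem~\ref{thm:gcv}, Corollary~\ref{cor:tune}).
\item For isotropic designs, we find the limiting risk, the exact set of Lasso penalties at which refitting helps, and the noise sensitivity of the best refit (Theorem~\ref{thm:limit}, Corollary~\ref{cor:threshold}, Theorem~\ref{thm:noise}).
\end{enumerate}
To our knowledge, no rigorous version of the last two items was available even for least squares after the Lasso.

\section{Preliminaries and Background}
\subsection{Notation and Model Assumptions}
We observe $y=X\beta^0+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\sigma>0$. The matrix $X_E$ consists of the columns $X_j$ with $j\in E$. A vector supported on $E$ is identified with its restriction to $E$. We put $\|a\|_M^2=a^\top Ma$ and $L=\log(ep)$.

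\begin{assumption}[Gaussian Design]\label{ass:gauss}
The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and $X$ is independent of $\varepsilon$.
\end{assumption}

Under this assumption the \emph{risk} of $\beta$ is $R(\beta)=\|\beta-\beta^0\|_\Sigma^2$, and its mean squared error on a new observation is $\sigma^2+R(\beta)$.

Fix $c_0\in(0,1)$. We say that $A=O_P(A')$ \emph{on an event} $\mathcal E$ if for each $\iota>0$ there are $M$ and $n_0$ such that $P(\mathcal E\cap\{|A|>MA'\})\le\iota$ for $n\ge n_0$. In Theorem~\ref{thm:gcv} and Appendix~\ref{app:tools}, $M$ and $n_0$ depend only on $\iota$ and $c_0$.

\subsection{The Lasso Estimator and Its Limiting Risk}
For a deterministic $\lL>0$, let $\bL$ minimize $\frac1{2n}\|y-X\beta\|_2^2+\lL\|\beta\|_1$. Write
\[
E=\operatorname{supp}(\bL),\qquad k=|E|,\qquad s=\sign(\hat\beta_{\mathrm L,E}),\qquad r=y-X\bL,\qquad \Sigma_{n,E}=X_E^\top X_E/n .
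\]
We assume that the columns of $X$ are in general position, which holds almost surely under Assumption~\ref{ass:gauss}. Then $\bL$ is unique, $X_E$ has full column rank, and $E$ is almost surely the equicorrelation set \citep{tib13}. The solution is characterized by the KKT conditions
\begin{equation}\label{eq:kkt}
X_E^\top r=n\lL s,\qquad \|X_{-E}^\top r\|_\infty\le n\lL .
\end{equation}
We denote by $\mathcal E$ the observable event $\{k\le(1-c_0)n\}$.

\begin{assumption}[Proportional Regime]\label{ass:prop}
Assumption~\ref{ass:gauss} holds with $\Sigma=I_p$, $\sigma$ is fixed, and $p/n\to\gamma\in(0,\infty)$. The entries of $\sqrt n\beta^0$ are independent copies of a variable $B$, independent of $(X,\varepsilon)$, with $\E B^2<\infty$ and $\nu=P(B\ne0)\in(0,1)$. The penalty is $\lL=\lambda/\sqrt n$ with $\lambda>0$ fixed.
\end{assumption}

Let $\st(x;\alpha)=\sign(x)(|x|-\alpha)_+$, and let $Z\sim N(0,1)$ be independent of $B$. For $\tau,\alpha>0$ define
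\[
U=\st(B/\tau+Z;\alpha)-B/\tau,\qquad S=\sign\st(B/\tau+Z;\alpha)\in\{-1,0,1\},
\]
\[
\kappa=\gamma\,\E S^2,\qquad \mu=-\gamma\,\E[SU],\qquad \omega=1-\gamma\,\E[S^2U^2].
\]
Note that $U=Z-\alpha S$ if $S\neq0$, that $U=-B/\tau$ if $S=0$, and that $|U|\le|Z|+\alpha$.

\begin{proposition}[Limit of the Lasso]\label{prop:se}
Under Assumption~\ref{ass:prop}, the equations
\begin{equation}\label{eq:se}
\sigma^2=\tau^2(1-\gamma\,\E U^2),\qquad \lambda=\alpha\tau(1-\kappa)
\end{equation}
have a unique solution $(\tau,\alpha)\in(0,\infty)^2$. The empirical law of the pairs $\sqrt n(\hat\beta_{\mathrm L,j},\beta^0_j)$ converges in probability, in the $2$-Wasserstein distance, to the law of $(B+\tau U,B)$. In particular $R(\bL)\to\tau^2-\sigma^2$. Moreover, $k/n\to\kappa$ in probability.
\end{proposition}

This is due to \citet{bm12}; for the last assertion see \citet[Lemma~A.1]{sbc17} and \citet{mm21}. From now on $\tau,\alpha,\kappa,\mu,\omega$ refer to the solution of \eqref{eq:se}. They satisfy $0<\kappa<1$ and $\omega\ge\sigma^2/\tau^2$.

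\section{Definition of the Refit and of Its Error Estimate}
For a deterministic $\lR\in[0,\infty]$, the Lasso--Ridge estimator of \citet{liu25} minimizes $\frac1{2n}\|y-X\beta\|_2^2+\frac{\lR}2\|\beta-\bL\|_2^2$ over vectors supported on $E$. By \eqref{eq:kkt}, it equals
\[
\bR=\bL+\dl,\qquad \dl=\lL(\Sigma_{n,E}+\lR I)^{-1}s .
\]
It is the least squares refit for $\lR=0$ and the Lasso for $\lR=\infty$. Expanding the squares gives its in-sample gain:
\begin{equation}\label{eq:insample}
\|X(\bL-\beta^0)\|_2^2-\|X(\bR-\beta^0)\|_2^2=\|r\|_2^2-\|y-X\bR\|_2^2-2\sigma^2T,
\end{equation}
where $T=\varepsilon^\top X\dl/\sigma^2$. The term $T$ would have mean zero if $(E,s)$ did not depend on the noise. \citet{liu25} bounds it by H\"older's inequality, which is why a large $\lL$ is needed there. We estimate it instead.

\begin{definition}[Corrected GCV]\label{def:err}
Let $\df=\tr[\Sigma_{n,E}(\Sigma_{n,E}+\lR I)^{-1}]$ and
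\[
\hat T=\frac1\eta\sum_{j\in E}s_j\dl_j\,\mathbf 1\{|\hat\beta_{\mathrm L,j}|<\eta\},\qquad \eta=\frac{\|r\|_2}{n\,k^{1/3}\sqrt L},
\]
with $\df=\hat T=0$ if $k=0$ or $\lR=\infty$. For $k<n$, define
\[
\Err(\lL,\lR)=\frac{n}{(n-\df)^2}\,\Bigl\|\,(y-X\bR)+\frac{k-\df+\hat T}{n-k}\,(y-X\bL)\Bigr\|_2^2 .
\]
\end{definition}

Neither $\sigma$ nor $\Sigma$ enters this formula. For $\lR=\infty$ it is the usual GCV of the Lasso, $n\|r\|_2^2/(n-k)^2$. For $\lR=0$, dropping $\hat T$ gives the shortcut that \citet{ok16} found to be incorrect.

\section{Theoretical Results}
\subsection{The Gain Is Observable}
\begin{theorem}[Selection Term under Fixed Design]\label{thm:fixed}
Let $X$ be fixed, with $\|X_j\|_2^2\le2n$ for all $j$, and put $\theta=\|r\|_2/(\sigma\sqrt n)$. For all $\beta^0$, $\lL$ and $\lR$,
\[
\sigma|\hat T-T|\le V\Bigl\{\|X\dl\|_2+(\theta+\theta^{-1/2})\,k^{1/6}\sqrt{nL}\,\|\dl\|_2\Bigr\},
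\]
where $V\ge0$ is a random variable whose mean is bounded by a universal constant.
\end{theorem}

H\"older's inequality bounds $\sigma|T|$ by a multiple of $k^{1/2}\sqrt{nL}\|\dl\|_2$. The last term above is smaller by a factor $k^{1/3}$. Together with \eqref{eq:insample}, the theorem estimates the in-sample gain when $\sigma$ is known. The next result concerns new observations and does not need $\sigma$.

\begin{theorem}[Out-of-Sample Gain]\label{thm:gcv}
Let Assumption~\ref{ass:gauss} hold with $\max_j\Sigma_{jj}\le1$, $\|\beta^0\|_\Sigma\le\sigma/c_0$ and $L\le n^{2/3}$. Put
\[
e_n=k^{1/6}\sqrt{L/n},\qquad D=\|\dl\|_2+\|\dl\|_\Sigma .
\]
For all $\lL>0$ and $\lR\in[0,\infty]$, on the event $\mathcal E$,
\begin{align}
\Err(\lL,\infty)&=\sigma^2+R(\bL)+O_P(\sigma^2n^{-1/2}),\label{eq:gcvL}\\
\Err(\lL,\infty)-\Err(\lL,\lR)&=R(\bL)-R(\bR)+O_P\bigl(e_nD(\sigma+D)\bigr).\label{eq:gcvR}
\end{align}
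\end{theorem}

The content of the theorem is \eqref{eq:gcvR}; versions of \eqref{eq:gcvL} are known \citep{mm21,bel23}. There is no sparsity condition and no lower bound on either penalty.

\begin{corollary}[Optimal Tuning]\label{cor:tune}
Suppose in addition that $\Sigma\succeq c_0I$ and $L=o(n^{2/3})$. Take a deterministic product grid of pairs $(\lL,\lR)$, of bounded size, that includes $\lR=\infty$. Keep the pairs with $k\le(1-c_0)n$. On the event that some pair is kept, let $\tilde\beta$ be the refit that minimizes $\Err$ among them, and let $R^*$ be the smallest risk among them. Then
\[
R(\tilde\beta)\le R^*+O_P\bigl(\sigma^2n^{-1/3}\sqrt L\bigr).
\]
If the grid has a single value of $\lL$, then
\[
R(\tilde\beta)\le R^*+O_P\bigl(\sigma e_nR(\bL)^{1/2}+\sigma^2e_n^2\bigr).
\]
\end{corollary}

The first bound suits the proportional regime, where risks are of order $\sigma^2$. The second also suits sparse problems, since its remainder is negligible relative to $R(\bL)$ once $R(\bL)\gg\sigma^2k^{1/3}L/n$.

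\begin{remark}
The proofs of Theorems~\ref{thm:fixed} and~\ref{thm:gcv} are unchanged if $\lR I$ is replaced by a positive semidefinite matrix determined by $(E,s)$, as in \citet{liu26b}. They are also unchanged if $\dl$ is multiplied by a constant while $\df$ is kept. This covers convex combinations of the Lasso and its least squares refit.
\end{remark}

\subsection{The Limiting Risk and the Threshold for Improvement}
\begin{theorem}[Limiting Risk]\label{thm:limit}
Let Assumption~\ref{ass:prop} hold, and fix $\lR=\ell\in[0,\infty)$. Let $m$ be the positive root of $(1-m)(m+\ell)=\kappa m$, and put
\[
J=\frac{\mu}{m\omega+\ell},\qquad Q=\frac{\kappa+m\mu J}{m+\ell},\qquad \zeta=\frac{\alpha(1-\kappa)}{1+\alpha^2Q}.
\]
Then $R(\bR)\to\cR(\lambda,\ell)$ in probability, where
\begin{equation}\label{eq:limit}
\sigma^2+\cR(\lambda,\ell)=\tau^2\Bigl\{(1-\zeta J)^2+\zeta^2\,\frac{\kappa+J^2(m^2\omega-\ell^2)}{(m+\ell)(m^2+\ell)}\Bigr\}.
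\end{equation}
\end{theorem}

We write $\cR(\lambda,\infty)=\tau^2-\sigma^2$ for the Lasso and $\tau'=d\tau/d\lambda$. Since $\Sigma=I$, the risk is also the squared estimation error.

\begin{corollary}[When Refitting Helps]\label{cor:threshold}
Let Assumption~\ref{ass:prop} hold.
\begin{enumerate}
\item If $\tau'(\lambda)\le0$, then $\cR(\lambda,\ell)>\cR(\lambda,\infty)$ for every finite $\ell$.
\item If $\tau'(\lambda)>0$, then $\cR(\lambda,\ell)<\cR(\lambda,\infty)$ for every large enough finite $\ell$.
\item For the least squares refit, $\|y-X\bR\|_2^2/\|r\|_2^2$ has a limit $\vartheta\in(0,1)$ in probability, and
\begin{equation}\label{eq:tangent}
\sigma^2+\cR(\lambda,0)=(\tau-\lambda\tau')^2+\tau^2\vartheta(1-\vartheta).
\end{equation}
\end{enumerate}
\end{corollary}

The Lasso risk is quasi-convex in $\lambda$ \citep{mmb18}. Hence every refit hurts at or below the best Lasso penalty. At that penalty, least squares multiplies the test error by $1+\vartheta(1-\vartheta)\in(1,5/4]$. A gain over the tuned Lasso is therefore possible only if the first stage is deliberately over-penalized.

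\subsection{Noise Sensitivity of the Best Refit}
We now compare the two methods when each is tuned optimally. Define
\[
F(\alpha)=\gamma\{\nu(1+\alpha^2)+(1-\nu)\E\st(Z;\alpha)^2\},\qquad
K(\alpha)=\gamma\{\nu+(1-\nu)P(|Z|>\alpha)\}.
\]
The function $K$ is strictly decreasing. The function $F$ is strictly convex and has a minimizer $\alpha_*>0$, which depends only on $\nu$. Put $\Delta=1-F(\alpha_*)$. The region below the Donoho--Tanner phase transition is $\{\Delta>0\}$ \citep{dmm11}. In this region, let $\alpha_+>\alpha_*$ solve $F(\alpha_+)=1$.

\begin{theorem}[Square-Root Law]\label{thm:noise}
Let Assumption~\ref{ass:prop} hold with $\Delta>0$. For every fixed law of $B$,
\[
\lim_{\sigma\to0}\ \inf_{\lambda}\frac{\cR(\lambda,\infty)}{\sigma^2}=\frac{K(\alpha_*)}{1-K(\alpha_*)},\qquad
\lim_{\sigma\to0}\ \inf_{\lambda,\,\ell}\frac{\cR(\lambda,\ell)}{\sigma^2}=\frac{K(\alpha_+)}{1-K(\alpha_+)} .
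\]
The second limit is strictly smaller than the first, and it is already attained with $\ell=0$. If $\nu$ is fixed and $\gamma$ increases so that $\Delta\to0$, then
\[
\frac{K(\alpha_*)}{1-K(\alpha_*)}\sim\frac1\Delta,\qquad
\frac{K(\alpha_+)}{1-K(\alpha_+)}\sim\frac1{\alpha_*\sqrt\Delta}.
\]
\end{theorem}

The limit for the Lasso is known \citep{dmm11,wmz18} and is included for comparison. The ratio of the two optimal risks is thus unbounded. By Corollary~\ref{cor:tune}, minimizing $\Err$ over a suitable finite grid realizes this gain to any given accuracy.

The gain does not come from support recovery, since the best refit keeps a positive fraction of the null variables. The value $K/(1-K)$ is the noise sensitivity of least squares on a correct model of size $Kn$ chosen in advance. Over-penalizing lowers $K$ from $K(\alpha_*)$ to $K(\alpha_+)$, and the refit removes the resulting bias.

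\section{Conclusion and Further Studies}
We have determined the gain of Lasso--Ridge refitting, both as a statistic of the data and as a deterministic limit. Refitting hurts unless the Lasso is over-penalized, but joint tuning can beat the best Lasso by an arbitrarily large factor.

Several questions remain. The out-of-sample results use Gaussianity of the design in an essential way. The deterministic limit is proved only for $\Sigma=I$, and the threshold may differ under correlation. Theorem~\ref{thm:noise} fixes the signal law before the noise tends to zero, so it is not a minimax statement. Finally, Corollary~\ref{cor:tune} treats finite grids and not the whole path, and we have not studied the small-sample behavior of $\Err$ numerically.

\appendix
\section*{Appendix}
\section{Technical Lemmas and Key Tools}\label{app:tools}
Throughout this appendix, Assumption~\ref{ass:gauss} holds and $\beta^0$ is arbitrary. Put $\Lambda=n\lL$ and
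\begin{gather*}
h=\bL-\beta^0,\qquad \rho=\|r\|_2^2,\qquad \tL^2=\sigma^2+\|h\|_\Sigma^2,\qquad u=(\Sigma h)_E,\\
\bar\Gamma=\Sigma-\Sigma hh^\top\Sigma/\tL^2,\qquad \Gamma=\bar\Gamma_{EE},\qquad v=\Lambda s/\sqrt\rho,\qquad q=v^\top\Gamma^{-1}v .
\end{gather*}
These are functions of $(\bL,r)$, and $\bar\Gamma\succeq(\sigma^2/\tL^2)\Sigma$ by the Cauchy--Schwarz inequality. Let the columns of $O_r\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $r^\perp$, chosen measurably. Put $Y=O_r^\top X$ and $W=Y_E^\top Y_E$. By \eqref{eq:kkt},
\begin{equation}\label{eq:normal}
X_E^\top X_E=W+vv^\top,\qquad (W+vv^\top+n\lR I)\dl=\Lambda s .
\end{equation}
Expanding $\|h+\dl\|_\Sigma^2$ gives
\begin{equation}\label{eq:risk}
\sigma^2+R(\bR)=\tL^2(1+t)^2+\|\dl\|_\Gamma^2,\qquad t=u^\top\dl/\tL^2 .
\end{equation}

The first lemma parametrizes the data by the Lasso solution, as \citet{zhou14} does for fixed designs. It is a Kac--Rice computation \citep{aw09}.

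\begin{lemma}[Conditioning on the First Stage]\label{lem:cond}
Fix a value of $(E,s)$ with $k<n$.
\begin{enumerate}
\item Given $(\bL,r)$, the law of $Y$ is that of a matrix with independent $N(0,\bar\Gamma)$ rows, reweighted by $\det(W+vv^\top)$.
\item If $1\le k\le n-4$, the conditional law of $W$ has a density with respect to $\mathrm{Wishart}_k(n+1,\Gamma)$ whose second moment is at most $3$.
\item On the event that $(E,s)$ takes this value, $(\hat\beta_{\mathrm L,E},\rho)$ has density
\[
f_n(b,\rho)=g(b,\rho)\;p_n(\rho/\tL^2)\;\frac{(n-1)!}{(n-k)!}\,(n-k+q).
\]
Here $p_n$ is the $\chi^2_n$ density. For fixed $\Lambda$, the functions $g,\tL,q$ of $(b,\rho)$ do not depend on $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, the value $(E,s)$ occurs exactly when $y=X_Eb+r$ with $\sign(b)=s$, $X_E^\top r=\Lambda s$ and $\|X_{-E}^\top r\|_\infty\le\Lambda$. For fixed $X$ we have $dy=\det(X_E^\top X_E)^{1/2}\,db\,d'r$, where $d'r$ is the Euclidean measure on $\{r:X_E^\top r=\Lambda s\}$. On the manifold $\{(X_E,r):X_E^\top r=\Lambda s\}$,
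\[
\det(X_E^\top X_E)^{-1/2}\,d'r\,dX_E=\|r\|_2^{-k}\,dY_E\,dr .
\]
Indeed, both sides are the coarea measure of the map $(X_E,r)\mapsto X_E^\top r$ on this level set, fibred over $X_E$ on the left and over $r$ on the right. With $z=X_{-E}^\top r$, it follows that
\[
dy\,dX=\det(W+vv^\top)\,\|r\|_2^{-p}\,db\,dr\,dz\,dY .
\]

Next we evaluate the density of $(X,y)$ at $(X,X_Eb+r)$. For a deterministic $b$, the vector $y-X_Eb$ is $N(0,\tL^2I_n)$. Given that it equals $r$, the rows of $X$ are independent $N(-r_i\Sigma h/\tL^2,\bar\Gamma)$. Then $X^\top r\sim N(-\rho\Sigma h/\tL^2,\rho\bar\Gamma)$, with density $\phi_{b,\rho}$ say. Independently of it, $Y$ has independent $N(0,\bar\Gamma)$ rows, with density $\phi_{\bar\Gamma}$. The factor $\|r\|_2^{-p}$ converts the density of $X^\top r/\|r\|_2$ into $\phi_{b,\rho}$. Integrating out $z$, the density of $(b,r,Y)$ is
\[
\Bigl(\int_{\|z\|_\infty\le\Lambda}\phi_{b,\rho}(\Lambda s,z)\,dz\Bigr)\,
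\frac{e^{-\rho/(2\tL^2)}}{(2\pi\tL^2)^{n/2}}\,\det(W+vv^\top)\,\phi_{\bar\Gamma}(Y).
\]
This proves part 1.

Under $\phi_{\bar\Gamma}$, the matrix $W$ is $\mathrm{Wishart}_k(n-1,\Gamma)$, and $\E\det W=\det\Gamma\,(n-1)!/(n-k-1)!$. We have $\det(W+vv^\top)=\det W\,(1+v^\top W^{-1}v)$. Reweighting by $\det W$ gives $\mathrm{Wishart}_k(n+1,\Gamma)$, under which $v^\top W^{-1}v$ is distributed as $q/\chi^2_{n-k+2}$ and has mean $q/(n-k)$. The density in part 2 is therefore
\[
\frac{1+q/\chi^2_{n-k+2}}{1+q/(n-k)}\le\max\Bigl\{1,\frac{n-k}{\chi^2_{n-k+2}}\Bigr\},
\]
and its second moment is at most $1+(n-k)/(n-k-2)\le3$. The same computation gives
\[
\int\det(W+vv^\top)\,\phi_{\bar\Gamma}(Y)\,dY=\det\Gamma\,\frac{(n-1)!}{(n-k)!}\,(n-k+q).
\]
Integrating over the direction of $r$ proves part 3. For $k=0$, determinants are $1$ and $q=0$.
\end{proof}

\begin{lemma}[GCV for the First Stage]\label{lem:gcv}
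On $\mathcal E$, the statistic $\hat\tau=\sqrt{n\rho}/(n-k)$ satisfies $\hat\tau/\tL=1+O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
We compare sample sizes, keeping $\Lambda$ fixed. Put $d=n-k$ and $A=\sqrt{n\rho}/\tL$. Since $p_{n+2}(x)/p_n(x)=x/n$, Lemma~\ref{lem:cond} gives
\[
\frac{f_{n+2}}{f_n}=\frac{(n+1)\rho/\tL^2}{(d+1)(d+2)}\cdot\frac{d+2+q}{d+q}.
\]
The last factor lies in $[1,(d+2)/d]$. Iterating, for an integer $i\ge1$,
\[
\frac{f_{n+2i}}{f_n}\ge\Bigl(\frac{A}{d+2i}\Bigr)^{2i},\qquad
\frac{f_{n-2i}}{f_n}\ge\Bigl(\frac{d-2i}{A}\Bigr)^{2i}\quad\text{if }d>2i .
\]
Let $M_i=(1+2i/(n+2i))^{2i}$. The first ratio is at least $M_i$ where $A\ge d+4i$, and the second is at least $M_i$ where $A\le d-4i$. Each of $f_{n\pm2i}$, summed over $(E,s)$, has mass at most one. Hence $P(k<n,\,|A-d|\ge4i)\le2/M_i$. Taking $i$ to be a large multiple of $\sqrt n$ gives $A=d+O_P(\sqrt n)$. Finally, $\hat\tau/\tL=A/d$ and $d\ge c_0n$ on $\mathcal E$.
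\end{proof}

The next lemma is a standard leave-one-out estimate. We prove it because we need uniformity in $\Omega$.

\begin{lemma}[Gaussian Resolvent Identities]\label{lem:res}
Let $N=n+1$ and $1\le k\le(1-c_0)n$, and let $G\in\mathbb R^{N\times k}$ have independent $N(0,1)$ entries. For deterministic $\Omega\succeq0$ and $a,w\in\mathbb R^k$, put $M=(G^\top G+\Omega)^{-1}$, $x=Mw$, $H=GMG^\top$ and $\hat m=1-\tr H/N$. Then
\[
\frac{a^\top G^\top Gx}N=\hat m\,a^\top x+O_P\Bigl(\frac{\|a\|_2\|x\|_2}{\sqrt N}\Bigr),\qquad
\frac{\|Gx\|_2^2}N=\hat m^2\|x\|_2^2+O_P\Bigl(\frac{\|x\|_2^2}{\sqrt N}\Bigr).
\]
\end{lemma}
\begin{proof}
By scaling, assume that $a$ and $x_0=(NI+\Omega)^{-1}w$ are unit vectors. Let $g^\top$ be the first row of $G$, let $G_1$ consist of the other rows, and put $x_1=(G_1^\top G_1+\Omega)^{-1}w$. Each fixed moment of
\[
\Theta=1+\|G\|_2^2/N+N\|(G_1^\top G_1)^{-1}\|_2
\]
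is bounded for large $N$, by the tail bounds for extreme singular values of Gaussian matrices \citep[Section~10.1]{hmt11}. Write $\lesssim$ for a bound up to a constant times a fixed power of $\Theta$. From
\[
x-x_0=M(NI-G^\top G)x_0=(NI+\Omega)^{-1}(NI-G^\top G)x
\]
we get $\|x\|_2\lesssim1$ and $1\lesssim\|x\|_2$. Likewise $\|x_1\|_2\lesssim1$.

The derivatives in a direction $\dot G$ of unit Frobenius norm are
\[
\dot x=-M(\dot G^\top G+G^\top\dot G)x,\qquad \dot H=(I-H)\dot GMG^\top+GM\dot G^\top(I-H).
\]
So $\|\dot x\|_2+\|\dot H\|_F\lesssim N^{-1/2}$. By the Gaussian Poincar\'e inequality, each of
\[
a^\top x,\quad\|x\|_2^2,\quad a^\top G^\top Gx/N,\quad\|Gx\|_2^2/N,\quad H_{11},\quad\hat m
\]
has variance $O(1/N)$. For singular $\Omega$, apply the inequality to $\Omega+\iota I$ and let $\iota\to0$.

It remains to compare the means. The resolvent identity gives $x=x_1-Mg\,(g^\top x_1)$. Hence $g^\top x=(1-H_{11})g^\top x_1$ and $\E\|x-x_1\|_2^2=O(1/N)$. The rows are exchangeable, $g$ is independent of $x_1$, and $1-H_{11}\in[0,1]$ has mean $\E\hat m$. By the Cauchy--Schwarz inequality,
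\begin{align*}
\E[a^\top G^\top Gx]/N&=\E[(1-H_{11})(a^\top g)(g^\top x_1)]=\E\hat m\;\E[a^\top x]+O(N^{-1/2}),\\
\E\|Gx\|_2^2/N&=\E[(1-H_{11})^2(g^\top x_1)^2]=(\E\hat m)^2\,\E\|x\|_2^2+O(N^{-1/2}).
\end{align*}
The variance bounds and $1/\|x\|_2=O_P(1)$ complete the proof.
\end{proof}

\begin{lemma}[Identities for the Correction]\label{lem:id}
Let $a\in\mathbb R^E$ be a function of $(\bL,r)$. On $\mathcal E$,
\begin{align}
a^\top W\dl&=(n-\df)\,a^\top\Gamma\dl+O_P\bigl(\sqrt n\,\|a\|_\Gamma\|\dl\|_\Gamma\bigr),\label{eq:id1}\\
n\,\dl^\top W\dl&=(n-\df)^2\,\|\dl\|_\Gamma^2\,\bigl(1+O_P(n^{-1/2})\bigr).\label{eq:id2}
\end{align}
\end{lemma}
\begin{proof}
We may assume $k\ge1$ and $\lR<\infty$. Condition on $(\bL,r)$. By \eqref{eq:normal}, both statements then concern $W$ alone. By Lemma~\ref{lem:cond} and the Cauchy--Schwarz inequality, an event of probability $\iota$ under $\mathrm{Wishart}_k(n+1,\Gamma)$ has conditional probability at most $\sqrt{3\iota}$. So we may take $W=\Gamma^{1/2}G^\top G\Gamma^{1/2}$.

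Apply Lemma~\ref{lem:res} to the vector $\Gamma^{1/2}a$, with
\[
\Omega=\Gamma^{-1/2}(vv^\top+n\lR I)\Gamma^{-1/2},\qquad w=\Lambda\Gamma^{-1/2}s .
\]
Then $x=\Gamma^{1/2}\dl$, and $\df-\tr H=v^\top(W+vv^\top+n\lR I)^{-1}v\in[0,1]$. Thus $N\hat m=n-\df+O(1)$. Since $n-\df\ge n-k\ge c_0n$, the claims follow.
\end{proof}

\section{Proofs of Main Results}
\subsection*{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
We may assume $k\ge1$. In the manner of \citet{lee16}, condition on $(E,s,r)$, and write $\E'$ for the conditional expectation. This fixes $\dl$, $\eta$ and $\theta$. The map $(b,r)\mapsto X_Eb+r$ is an affine bijection from $\mathbb R^k\times\{r:X_E^\top r=n\lL s\}$ onto $\mathbb R^n$. By \eqref{eq:kkt}, $b=\hat\beta_{\mathrm L,E}$ therefore has conditional density proportional to $e^{-\Psi(b)}$ on the orthant $\{\sign(b)=s\}$, where
\[
\Psi(b)=\frac{\|X_Eb+r-X\beta^0\|_2^2}{2\sigma^2},\qquad \xi:=\nabla\Psi=\frac{X_E^\top\varepsilon}{\sigma^2},\qquad\nabla^2\Psi=\frac{X_E^\top X_E}{\sigma^2}.
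\]

Let $\psi_j=\min(1,|b_j|/\eta)$ and $I_j=\mathbf 1\{|b_j|<\eta\}$. Since $\psi_j$ vanishes on the face $b_j=0$, integration by parts in $b_j$ has no boundary term. For $g$ Lipschitz in $b_j$ and of polynomial growth, it gives
\[
s_j\,\E'[I_jg]=\eta\,\E'[\psi_j(\xi_jg-\partial_jg)].
\]
Put $\Xi^2=\E'\|X^\top\varepsilon\|_\infty^2/\sigma^4+2n/\sigma^2$. Taking in turn $g=1$, $g=|\xi_i|$ for any $i$, and $g=I_i$ for $i\ne j$, we obtain
\begin{equation}\label{eq:small}
\E'I_j\le\eta\,\Xi,\qquad\E'[I_j|\xi_i|]\le\eta\,\Xi^2,\qquad\E'[I_iI_j]\le\eta\,\E'[I_i|\xi_j|]\le\eta^2\Xi^2 .
\end{equation}

Define the vector field $w_j(b)=\dl_j\psi_j$. Then $\dv w=\hat T$, so
\[
T-\hat T=\xi^\top(\dl-w)+(\xi^\top w-\dv w).
\]
As $|\dl_j-w_j|\le|\dl_j|I_j$, the first term has absolute mean at most $\|\dl\|_1\eta\,\Xi^2$. For the second we use the second-order Stein formula of \citet{bz21} on the orthant:
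\begin{equation}\label{eq:stein2}
\E'(\xi^\top w-\dv w)^2=\E'\Bigl[\frac{\|X_Ew\|_2^2}{\sigma^2}+\sum_j(\partial_jw_j)^2\Bigr].
\end{equation}
To verify it, first let each $w_j$ be a smooth function of $b_j$ that vanishes at $0$ and is eventually constant. Put $g=\xi^\top w-\dv w$. Integration by parts gives
\[
\E'g^2=\E'[w^\top\nabla g]=\E'\Bigl[w^\top\nabla^2\Psi\,w+\sum_j(\xi_jw_jw_j'-w_jw_j'')\Bigr],
\]
and also $\E'[\xi_jw_jw_j']=\E'[(w_j')^2+w_jw_j'']$. This proves \eqref{eq:stein2} for smooth fields, and our $w$ follows by approximation.

By \eqref{eq:small}, we have $\E'\sum_j(\partial_jw_j)^2\le\|\dl\|_2^2\,\Xi/\eta$ and
\[
\frac{\E'\|X_E(\dl-w)\|_2^2}{\sigma^2}\le\Xi^2\,\E'\Bigl(\sum_j|\dl_j|I_j\Bigr)^2\le\Xi^2\bigl(\|\dl\|_2^2+\|\dl\|_1^2\eta^2\Xi^2\bigr).
\]
Collecting the terms and using $\|\dl\|_1\le\sqrt k\|\dl\|_2$,
\[
\E'|T-\hat T|\le\|X\dl\|_2/\sigma+\|\dl\|_2\bigl(2\sqrt k\,\eta\,\Xi^2+\Xi+\sqrt{\Xi/\eta}\bigr).
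\]
Write $\Xi=\Xi_0\sqrt{nL}/\sigma$. By the Gaussian maximal inequality, $\E\,\Xi_0^2$ is bounded by a universal constant. Since $\eta=\theta\sigma/(k^{1/3}\sqrt{nL})$, the last bracket is at most
\[
(\theta+\theta^{-1/2})\,k^{1/6}\,\frac{\sqrt{nL}}\sigma\,\bigl(2\Xi_0^2+\Xi_0+\Xi_0^{1/2}\bigr).
\]
Let $V$ be the ratio of $\sigma|\hat T-T|$ to the expression in braces in the theorem. Then $\E'V\le1+2\Xi_0^2+\Xi_0+\Xi_0^{1/2}$, which has bounded mean.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gcv}}
\begin{proof}
All estimates are on $\mathcal E$. Since $\|r\|_2\le\|y\|_2=O_P(\sigma\sqrt n)$, we have $\hat\tau=O_P(\sigma)$. Lemma~\ref{lem:gcv} then gives $\tL=O_P(\sigma)$ and \eqref{eq:gcvL}. As $\tL\ge\sigma$, it also shows that $\theta$ and $1/\theta$ are $O_P(1)$. For \eqref{eq:gcvR} we may assume $k\ge1$ and $\lR<\infty$, so that $n^{-1/2}\le e_n\le1$.

\emph{Step 1: $\hat T$ is close to $T$.} With probability tending to one, $\max_j\|X_j\|_2^2\le2n$. For a fixed set $A$ of at most $n$ indices, Gaussian concentration gives $\|X_A\Sigma_{AA}^{-1/2}\|_2\le4\sqrt{nL}$ outside an event of probability $e^{-2nL}$. There are at most $e^{nL}$ such sets, so $\|X\dl\|_2=O_P(\sqrt{nL}\,D)$. Theorem~\ref{thm:fixed}, applied given $X$, yields
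\begin{equation}\label{eq:That}
\hat T-T=O_P(ne_nD/\sigma).
\end{equation}
Also, $\chi:=r^\top X\dl/\rho$ satisfies $|\chi|\le\|X\dl\|_2/\|r\|_2=O_P(\sqrt L\,D/\sigma)$.

\emph{Step 2: $T$ determines the term $t$ in \eqref{eq:risk}.} Since $\varepsilon=r+Xh$, we have $O_r^\top\varepsilon=Yh$. Splitting along $r$ and $r^\perp$,
\begin{equation}\label{eq:split}
\sigma^2T=\chi\,\varepsilon^\top r+(Yh)^\top Y_E\dl .
\end{equation}
For fixed $X$, the residual is a $1$-Lipschitz function of $\varepsilon$, and its Jacobian is almost everywhere an orthogonal projection of rank $n-k$. The second-order Stein formula \citep[Theorem~2.1]{bz21} gives
\[
\E\bigl(\varepsilon^\top r-\sigma^2(n-k)\bigr)^2=\sigma^2\E\|r\|_2^2+\sigma^4\E(n-k)=O(n\sigma^4).
\]

The weight in part 1 of Lemma~\ref{lem:cond} depends on $Y$ only through $Y_E$. Moreover $\bar\Gamma h=(\sigma^2/\tL^2)\Sigma h$ and $\|h\|_{\bar\Gamma}\le\sigma$. So, given $(\bL,r,Y_E)$, the vector $Yh$ has independent Gaussian entries of variance at most $\sigma^2$. Its mean is $Y_Ea$, where $a=(\sigma^2/\tL^2)\Gamma^{-1}u$ satisfies $\|a\|_\Gamma\le\sigma$. This conditioning fixes $\dl$. By Lemma~\ref{lem:id},
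\[
(Yh)^\top Y_E\dl=a^\top W\dl+O_P\bigl(\sigma\|\dl\|_W\bigr)=\sigma^2(n-\df)\,t+O_P(\sigma\sqrt n\,D).
\]
Thus \eqref{eq:split} becomes $T=(n-k)\chi+(n-\df)\,t+O_P(\sqrt{nL}\,D/\sigma)$. Together with \eqref{eq:That}, this gives
\begin{equation}\label{eq:that}
\hat t:=\frac{\hat T-(n-k)\chi}{n-\df}=t+O_P(e_nD/\sigma).
\end{equation}

\emph{Step 3: conclusion.} The vector in Definition~\ref{def:err} equals $\frac{n-\df+\hat T}{n-k}\,r-X\dl$. Its component along $r$ is $\frac{n-\df}{n-k}(1+\hat t)\,r$, and its component in $r^\perp$ has squared norm $\dl^\top W\dl$. By \eqref{eq:id2},
\[
\Err(\lL,\lR)-\Err(\lL,\infty)=\hat\tau^2(2\hat t+\hat t^2)+\|\dl\|_\Gamma^2+O_P(D^2n^{-1/2}).
\]
By \eqref{eq:risk}, $R(\bR)-R(\bL)=\tL^2(2t+t^2)+\|\dl\|_\Gamma^2$. Subtract the two identities, and use $|t|\le D/\sigma$, \eqref{eq:gcvL} and \eqref{eq:that}. This proves \eqref{eq:gcvR}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:tune}}
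\begin{proof}
Put $\bar e=n^{-1/3}\sqrt L$, so that $e_n\le\bar e\to0$. Since $\Sigma\succeq c_0I$, the quantity $D^2$ is at most a constant times $R(\bL)+R(\bR)$. Also $R(\bL)=O_P(\sigma^2)$. Theorem~\ref{thm:gcv} gives $\Err=(\sigma^2+R(\bR))(1+O_P(\bar e))$ simultaneously for all kept pairs. The first bound follows because $R^*=O_P(\sigma^2)$.

Suppose now that there is a single $\lL$. We know that $R^*\le R(\bL)$, and that $R(\bL)$ and $R(\tilde\beta)$ are $O_P(\sigma^2)$. Applying \eqref{eq:gcvR} to the selected pair and to the best pair,
\[
R(\tilde\beta)\le R^*+O_P\bigl(\sigma e_n\{R(\bL)^{1/2}+R(\tilde\beta)^{1/2}\}\bigr).
\]
This implies $R(\tilde\beta)^{1/2}\le R(\bL)^{1/2}+O_P(\sigma e_n)$. Substituting back gives the second bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Take $c_0<1-\kappa$, so that $P(\mathcal E)\to1$, and apply Appendix~\ref{app:tools} given $\beta^0$. Put $\bar s=s/\sqrt n$, $\bar u=u/\tL$ and $\bar\delta=\dl/\tL$. Here $u=h_E$ and $\Gamma=I-\bar u\bar u^\top$. All limits are in probability.

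\emph{Step 1: first-stage quantities.} Proposition~\ref{prop:se} gives $\tL\to\tau$ and
\[
\|\bar s\|_2^2\to\kappa,\qquad\bar s^\top\bar u\to-\mu,\qquad1-\|\bar u\|_2^2\to\omega .
\]
The last two limits involve $\sign(x)$ and $\mathbf 1\{x\ne0\}$ at $x=\sqrt n\hat\beta_{\mathrm L,j}$, and are justified as follows. Replace these functions by continuous ones that differ from them only for $0<|x|<\iota$. Because $k/n\to\kappa$, the fraction of affected coordinates tends to $P(0<|B+\tau U|<\iota)$, which vanishes as $\iota\to0$. Wasserstein convergence makes the squared errors uniformly integrable, so the contribution of these coordinates vanishes too.

Lemma~\ref{lem:gcv} and \eqref{eq:se} give $n\lambda^2/\rho\to\alpha^2$. Next, $1-\df/n\to m$. For $\ell=0$ this holds because $\df=k$. For $\ell>0$, take $W=\Gamma^{1/2}G^\top G\Gamma^{1/2}$ as in Lemma~\ref{lem:id}. Then $X_E^\top X_E-G^\top G$ has rank at most $3$, and the claim is the Marchenko--Pastur equation $1-m=\kappa m/(m+\ell)$.

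\emph{Step 2: three equations.} Let $x=\bar s^\top\bar\delta$ and $z=-\bar u^\top\bar\delta$, so that $\|\bar\delta\|_2^2=\|\bar\delta\|_\Gamma^2+z^2$. Dividing \eqref{eq:normal} by $n\tL$ gives
\begin{equation}\label{eq:scaled}
(W/n+\ell I)\bar\delta=\zeta_n\bar s,\qquad\zeta_n=\lambda/\tL-(n\lambda^2/\rho)\,x .
\end{equation}
In particular $\bar\delta^\top W\bar\delta/n\le(\lambda/\tL)\|\bar\delta\|_2$. By \eqref{eq:id2} and $\Gamma\succeq(\sigma^2/\tL^2)I$, it follows that $\|\bar\delta\|_2=O_P(1)$. Now take the inner product of \eqref{eq:scaled} with $\bar u$, $\bar s$ and $\bar\delta$. Using \eqref{eq:id1} for the first two and \eqref{eq:id2} for the third,
\begin{align*}
(m\omega+\ell)\,z&=\zeta_n\mu+o_P(1),\\
(m+\ell)\,x-m\mu z&=\zeta_n\kappa+o_P(1),\\
(m^2+\ell)\|\bar\delta\|_\Gamma^2+\ell z^2&=\zeta_nx+o_P(1).
\end{align*}
The first two equations give $z=\zeta_nJ+o_P(1)$ and $x=\zeta_nQ+o_P(1)$, where $Q>0$. Since $\zeta_n=\alpha(1-\kappa)-\alpha^2x+o_P(1)$, we get $\zeta_n\to\zeta$. The third equation then gives
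\[
\|\bar\delta\|_\Gamma^2\to\zeta^2\,\frac{Q-\ell J^2}{m^2+\ell}=\zeta^2\,\frac{\kappa+J^2(m^2\omega-\ell^2)}{(m+\ell)(m^2+\ell)} .
\]
By \eqref{eq:risk}, $\sigma^2+R(\bR)=\tL^2\{(1-z)^2+\|\bar\delta\|_\Gamma^2\}$, and \eqref{eq:limit} follows.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:threshold}}
\begin{proof}
We first differentiate \eqref{eq:se}. Regard $\kappa$ and $\gamma\tau^2\E U^2=\gamma\,\E(\st(B+\tau Z;\alpha\tau)-B)^2$ as functions of $(\tau,\alpha)$. Using $Z=U+\alpha S$ on $\{S\ne0\}$,
\begin{gather*}
\partial_\tau(\gamma\tau^2\E U^2)=2\tau(1-\omega),\qquad\partial_\alpha(\gamma\tau^2\E U^2)=2\tau^2\mu,\\
\tau\partial_\tau\kappa=\gamma\,\E[S^2(ZU-1)]=1-\omega-\alpha\mu-\kappa,\qquad\partial_\alpha\kappa=-\gamma\,\E[SZ]=\mu-\alpha\kappa .
\end{gather*}
Denote the values at $\ell=0$ by a subscript $0$. Then $m_0=1-\kappa$ and $Q_0=(\kappa+\mu^2/\omega)/(1-\kappa)$. By the implicit function theorem, along the solutions of \eqref{eq:se},
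\[
\frac{d\log\tau}{d\alpha}=\frac\mu\omega,\qquad
\frac{d\log\lambda}{d\alpha}=\frac1\alpha+\frac\mu\omega-\frac{1}{1-\kappa}\frac{d\kappa}{d\alpha}=\frac{1+\alpha^2Q_0}{\alpha}>0 .
\]
Hence
\begin{equation}\label{eq:slope}
\frac{\lambda\tau'}{\tau}=\frac{\alpha\mu}{\omega(1+\alpha^2Q_0)}=\zeta_0J_0 ,
\end{equation}
and $\tau'$ has the sign of $\mu$.

By the Cauchy--Schwarz inequality, $J^2\ell^2\le\mu^2\le\kappa(1-\omega)<\kappa$. So the second term in \eqref{eq:limit} is positive. If $\mu\le0$, the first term is at least $1$, which proves part 1. As $\ell\to\infty$, the braces in \eqref{eq:limit} equal $1-2\alpha(1-\kappa)\mu/\ell+O(\ell^{-2})$, which proves part 2.

For $\ell=0$ we have $\|y-X\bR\|_2^2=\rho-\Lambda s^\top\dl$, and $\Lambda s^\top\dl/\rho=n\lambda\tL x/\rho\to\alpha^2Q_0/(1+\alpha^2Q_0)$. Thus $\vartheta=1/(1+\alpha^2Q_0)$. The second term in \eqref{eq:limit} is $\zeta_0^2Q_0/m_0^2=\vartheta(1-\vartheta)$, and \eqref{eq:slope} gives \eqref{eq:tangent}.
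\end{proof}

\subsection*{Proof of Theorem~\ref{thm:noise}}
\begin{proof}
Write $K_*=K(\alpha_*)$, $K_+=K(\alpha_+)$ and $\Pi(\lambda,\ell)=1+\cR(\lambda,\ell)/\sigma^2$. We must show that the two infima of $\Pi$ tend to $1/(1-K_*)$ and $1/(1-K_+)$. Direct differentiation gives
\begin{equation}\label{eq:FK}
F''=2K,\qquad F-\alpha F'/2=K .
\end{equation}
In particular $1-K_+>1-K_*=\Delta$.

We will use two facts about solutions of \eqref{eq:se} along which $\tau\to0$. First, $\alpha$ stays bounded. Indeed $\gamma\,\E U^2<1$, while $|U|\ge\min(|B|/\tau,\alpha-|Z|)$, so Fatou's lemma excludes $\alpha\to\infty$. Second, if $\alpha\to a$, dominated convergence gives
\begin{equation}\label{eq:low}
\kappa\to K(a),\qquad\mu\to F'(a)/2,\qquad\omega\to1-F(a),\qquad\sigma^2/\tau^2\to1-F(a).
\end{equation}
Both facts use only the first equation in \eqref{eq:se}.

\emph{Step 1: upper bounds.} Fix $\alpha\in[\alpha_*,\alpha_+)$. Soft thresholding has risk at most $1+\alpha^2$, so $\gamma\,\E U^2\le F(\alpha)<1$. Hence the first equation in \eqref{eq:se} has a solution with $\sigma^2\le\tau^2\le\sigma^2/(1-F(\alpha))$. As $\sigma\to0$, \eqref{eq:low} holds with $a=\alpha$. Since $K(\alpha)<1$, the value $\lambda=\alpha\tau(1-\kappa)$ is eventually positive. Taking $\alpha=\alpha_*$ gives $\Pi(\lambda,\infty)\to1/\Delta$.

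For the refit, let $\kappa,\mu,\omega$ stand in this step for their limits in \eqref{eq:low}. By \eqref{eq:FK}, $1-\kappa=\omega+\alpha\mu$. Put $C=\omega(1-\kappa+\alpha^2\kappa)+\alpha^2\mu^2$. In the limit, $\vartheta=\omega(1-\kappa)/C$ and $1-\zeta_0J_0=\omega(\omega+\alpha^2\kappa)/C$. Therefore
\[
\Pi(\lambda,0)\to\frac{\omega(\omega+\alpha^2\kappa)^2}{C^2}+\frac{(1-\kappa)(1-\vartheta)}{C}.
\]
As $\alpha\uparrow\alpha_+$, we have $\omega\to0$ and $C\to(1-K_+)^2$. The right side then tends to $1/(1-K_+)$.

\emph{Step 2: lower bound for the Lasso.} Take any sequence with $\sigma\to0$ along which $\Pi(\lambda,\infty)=\tau^2/\sigma^2$ is bounded. Then $\tau\to0$. By \eqref{eq:low}, every limit point of $\sigma^2/\tau^2$ is at most $\Delta$.

\emph{Step 3: an inequality for all refits.} We claim that, for every $\sigma$, $\lambda$ and $\ell$,
\begin{equation}\label{eq:floor}
\mu>0\quad\Longrightarrow\quad\Pi(\lambda,\ell)\ge\frac1{1-\kappa}.
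\end{equation}
Put $\omega_1=\sigma^2/\tau^2\le\omega$, $A=1-\kappa-\omega_1$ and $b=B/\tau$. Stein's lemma gives $\gamma\,\E[UZ]=\kappa$, so
\[
A=\gamma\,\E[U(U-Z)]=\alpha\mu+\gamma\,\E\bigl[b(b+Z)\mathbf 1\{|b+Z|\le\alpha\}\bigr]\ge\alpha\mu>0 .
\]
Here we used that a normal variable truncated to $[-\alpha,\alpha]$ keeps the sign of its mean. The inequality $A>0$ is \eqref{eq:floor} for $\ell=\infty$.

Let $\ell<\infty$. Since $\alpha\kappa-\mu=\gamma\,\E[SZ]\ge0$, we have
\[
\kappa\ge\mu/\alpha\ge\mu^2/A\ge J^2(m\omega_1+\ell)^2/A .
\]
The equation for $m$ gives $(m+\ell)(m^2+\ell)=(m+\ell)^2-\kappa m^2$. Expanding, we find
\[
(m\omega_1+\ell)^2+A(m^2\omega_1-\ell^2)=\omega_1(m+\ell)(m^2+\ell)+\kappa\ell^2 .
\]
So the second term in \eqref{eq:limit} is at least $(\zeta J)^2\omega_1/A$. It follows that
\[
\omega_1\Pi(\lambda,\ell)\ge\min_{z}\bigl\{(1-z)^2+z^2\omega_1/A\bigr\}=\frac{\omega_1}{A+\omega_1}=\frac{\omega_1}{1-\kappa},
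\]
which is \eqref{eq:floor}.

\emph{Step 4: lower bound for the refit.} Take any sequence $(\sigma,\lambda,\ell)$ with $\sigma\to0$ along which $\Pi(\lambda,\ell)$ is bounded. Along a subsequence with $\mu\le0$, Corollary~\ref{cor:threshold} and Step 2 give $\liminf\Pi\ge1/\Delta>1/(1-K_+)$. By \eqref{eq:floor}, it remains to show that $\liminf\kappa\ge K_+$.

The refit vanishes off $E$, so $R(\bR)\ge\|h\|_2^2-\|u\|_2^2$. In the limit, this reads $\cR(\lambda,\ell)\ge\gamma\,\E[B^2\mathbf 1\{S=0\}]$. Since $\cR\to0$, we get $P(B\ne0,S=0)\to0$, and hence $\kappa=K(\alpha)+o(1)$.

Suppose that $\alpha\to a\in(\alpha_+,\infty]$ along a subsequence. Then $P(B\ne0,\,|B/\tau+Z|\le\alpha)\to0$ forces $\tau\to0$. So $a$ is finite, and \eqref{eq:low} gives $F(a)\le1$. This contradicts $a>\alpha_+$. Therefore $\limsup\alpha\le\alpha_+$, and $\liminf\kappa\ge K_+$.

\emph{Step 5: behavior near the transition.} The first limit in the theorem equals $(1-\Delta)/\Delta$. By \eqref{eq:FK}, $1-K_+=\alpha_+F'(\alpha_+)/2$ and
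\[
F'(\alpha_+)^2=4\int_{\alpha_*}^{\alpha_+}K(a)F'(a)\,da\in[4K_+\Delta,\ 4K_*\Delta].
\]
Thus $\alpha_+\sqrt{K_+\Delta}\le1-K_+\le\alpha_+\sqrt{K_*\Delta}$. For fixed $\nu$, the strictly convex function $F/\gamma$ does not depend on $\gamma$. As $\Delta\to0$, we therefore have $\alpha_+\to\alpha_*$ and $K_+,K_*\to1$. Hence $1-K_+\sim\alpha_*\sqrt\Delta$.
\end{proof}

\end{document}
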